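# Projected Distance Covariance with Almost as Many Factors as Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected distance covariance tests conditional independence by regressing two variables on $K$ factors and measuring the dependence between the residuals. We ask how large $K$ may be, relative to the sample size $n$, when the loadings are unrestricted. For Gaussian factors and any errors with finite variance, the null distribution is found over the whole range $n-K\to\infty$. The usual limit holds for $K=o(n)$ unless both errors have atoms. It needs a covariance correction of rank at most four when $K$ is proportional to $n$. As $K/n\to1$, the statistic reduces to a multiple of the squared partial correlation. A modified test is valid throughout. It is consistent against every alternative when $n-K\gg n/\log n$, and against dependence that first appears in moments of degree $r\ge3$ when $n-K\gg n^{1-1/r}$. No test improves either threshold.

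## 1 Introduction

Dependence between two variables is often studied after common factors have been removed. Each added factor protects against confounding, but also removes part of the errors whose dependence is of interest. Consider the model
$$\mathbf x=\mathbf F\mathbf b_x+\boldsymbol\epsilon,\qquad \mathbf y=\mathbf F\mathbf b_y+\boldsymbol\eta,\tag{1}$$
where $\mathbf x,\mathbf y\in\mathbb R^n$, the $n\times K$ matrix $\mathbf F$ is observed, and the pairs $(\epsilon_i,\eta_i)$ are i.i.d. and independent of $\mathbf F$. Conditional independence given the factors is the hypothesis $H_0$ that $\epsilon$ and $\eta$ are independent.

Fan, Feng and Xia (2020) test $H_0$ with the distance covariance of the residuals, which they call P-DCov. They show that it has the same null limit as the distance covariance of the errors, provided that the fitted values are accurate enough. For least squares their condition requires $K=o(n^{1/3})$. They reach larger $K$ by assuming sparse loadings.

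How many factors can be projected out when nothing is assumed about the loadings? The answer depends on the residual degrees of freedom $m=n-K$, and $m$ can be much smaller than $n$. For Gaussian factors, we give a test that is valid whenever $m\to\infty$ and consistent in the following cases.

| Dependence between the errors | Degrees of freedom |
|---|---|
| correlation | $m\to\infty$ |
| first visible in moments of degree $r\ge3$ | $m\gg n^{1-1/r}$ |
| any kind | $m\gg n/\log n$ |

The last two thresholds are optimal among all tests. Thus $n^{2/3}$ degrees of freedom are needed to detect an uncorrelated quadratic relation, and $n^{3/4}$ to detect a shared volatility.

Two lines of earlier work are related. The first treats residuals as accurate estimates of the errors. Sen and Sen (2014) and Davis et al. (2018) find the effect of a fixed number of estimated parameters on kernel and distance statistics. Shah and Peters (2020) analyze the residual covariance under a product condition on the regression errors, which for least squares reads $K=o(n^{1/2})$. Tang, Ma and Li (2026) and Wornbard et al. (2026) study efficiency with consistently estimated regressions. Portnoy (1986) and Mammen (1996) treat the empirical process of one residual vector with growing $K$.

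The second allows $K$ to be proportional to $n$. It is known that a single residual then behaves like a shrunken error plus Gaussian noise (El Karoui et al., 2013; El Karoui and Purdom, 2018). This fact is our starting point. It does not determine the null distribution, since the dependence between different residuals contributes at first order. Lei and Bickel (2021) and Wen, Wang and Wang (2025) give finite-sample tests for a linear coefficient when $K$ is at most a fixed fraction of $n$. We are not aware of an earlier limit theorem for residual distance covariance in the proportional regime, or of detection thresholds for nonlinear dependence as $K/n\to1$.

Our contributions are the null distribution of P-DCov for all these values of $K$, the modified test, and the matching lower bounds. One lower bound holds for every design matrix and is sharp for even $r$.

Section 2 describes the tests and Section 3 states the results. Section 4 gives examples, and Section 5 discusses the scope. Proofs are in the appendix.

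## 2 Methods

### 2.1 Distance covariance of scalar variables

We write $\|\cdot\|$ for Euclidean and $L^2$ norms, and $(f\otimes h)(s,t)=f(s)h(t)$. The notation $a_n\gg b_n$ means $a_n/b_n\to\infty$. For random variables $u,v$, let
$$H(u,v)(s,t)=\operatorname{Cov}\{1(u>s),1(v>t)\},\qquad c(u)=\tfrac12E|u-u'|,$$
where $u'$ is an independent copy of $u$. The squared distance covariance of Székely, Rizzo and Bakirov (2007) is $4\|H(u,v)\|^2$, because Plancherel's theorem gives
$$\|H(u,v)\|^2=\frac1{4\pi^2}\iint\frac{|Ee^{isu+itv}-Ee^{isu}Ee^{itv}|^2}{s^2t^2}\,ds\,dt.\tag{2}$$
Let $H_n$ and $c_n$ be the same quantities under an empirical distribution. The usual test statistic is
$$T(\mathbf u,\mathbf v)=\frac{n\|H_n(\mathbf u,\mathbf v)\|^2}{c_n(\mathbf u)c_n(\mathbf v)},$$
with $0/0=0$. It is unchanged when either argument is rescaled.

Let $\mathbf M$ be the projection onto the orthogonal complement of the columns of $\mathbf F$. Put $\hat{\boldsymbol\epsilon}=\mathbf M\mathbf x$ and $\hat{\boldsymbol\eta}=\mathbf M\mathbf y$. The least squares P-DCov statistic and the partial correlation are
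$$T_n=T(\hat{\boldsymbol\epsilon},\hat{\boldsymbol\eta}),\qquad \hat\rho=\frac{\langle\hat{\boldsymbol\epsilon},\hat{\boldsymbol\eta}\rangle}{\|\hat{\boldsymbol\epsilon}\|\,\|\hat{\boldsymbol\eta}\|}.$$
The P-DCov test rejects when $T_n>q_\alpha$, the upper $\alpha$ quantile of $\chi^2_1$.

### 2.2 A test for any number of factors

When $m\ll n$, the correlation of the residuals fluctuates much more than their nonlinear dependence does. We therefore measure the two separately.

**Step 1:** If $K<n/2$, append independent standard normal columns to $\mathbf F$ until there are $\lceil n/2\rceil$. Update $K$, $m$ and $\mathbf M$.

**Step 2:** Compute $\hat{\boldsymbol\epsilon}$ and $\hat\rho$.

**Step 3:** Compute the residual $\tilde{\boldsymbol\eta}$ from the regression of $\mathbf y$ on both $\mathbf F$ and $\mathbf x$.

**Step 4:** Reject $H_0$ when
$$T_n^*=\tfrac12\{m\hat\rho^2+T(\hat{\boldsymbol\epsilon},\tilde{\boldsymbol\eta})\}>q_\alpha.$$

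Step 1 smooths the residuals enough for one critical value to serve all error laws. Statements about $T_n$ always refer to the original factors. Neither statistic depends on the loadings.

## 3 Theoretical Results

**Condition 1.** The law $P$ of $(\epsilon,\eta)$ does not depend on $n$. Both errors have mean zero and positive finite variance.

**Condition 2.** The rows of $\mathbf F$ are i.i.d. $N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ nonsingular. Moreover, $K\ge1$ and $m\to\infty$.

Condition 1 is assumed throughout. By scale invariance, we take both variances to be one.

Write $\tau_n=m/n$. For $\tau\in[0,1]$ and independent standard normal variables $g,g'$, independent of the errors, set
$$u=\sqrt\tau\,\epsilon+\sqrt{1-\tau}\,g,\qquad v=\sqrt\tau\,\eta+\sqrt{1-\tau}\,g'.$$
Let $c_x=c(u)$ and $C_x=H(u,u)$. For $\tau<1$, let $f_x$ be the density of $u$ and define
$$k_x(s)=E\{u1(u>s)\},\qquad R_x=k_x\otimes f_x+f_x\otimes k_x-f_x\otimes f_x,\qquad \gamma_x=\|f_x\|^2/c_x.$$
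Quantities with subscript $y$ are defined from $v$. Let $\zeta$ be the centered Gaussian element of $L^2(\mathbb R^2)$ with covariance $C_x(s,s')C_y(t,t')$. The usual null limit, for an i.i.d. sample of $(u,v)$, is $\|\zeta\|^2/(c_xc_y)$. It has mean one.

Let $p_x$ and $p_y$ be the sums of the squared atom masses of $\epsilon$ and $\eta$. Write $h_\varrho$ for the function $H$ of a standard normal pair with correlation $\varrho$. For a $2\times2$ Wishart matrix $W$ with $K$ degrees of freedom and identity scale, put
$$\Xi_K=\sqrt{W_{11}W_{22}}\,\big\|h_{W_{12}/\sqrt{W_{11}W_{22}}}\big\|^2.$$
Let $\Xi_\infty$ have the law of $\chi_1^2/(4\pi)$.

**Theorem 1.** Assume Condition 2 and $H_0$, and let $\tau_n\to\tau$.

(i) If $0<\tau<1$, then $T_n\Rightarrow\|Z\|^2/(c_xc_y)$, where $Z$ is centered Gaussian with covariance
$$C_x(s,s')C_y(t,t')+\frac{1-\tau}{\tau}R_x(s,s')R_y(t,t').\tag{3}$$
The limit has mean $1+\frac{1-\tau}{\tau}(1-\gamma_x)(1-\gamma_y)$.

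(ii) If $\tau=0$, then $\tau_nT_n=m\hat\rho^2/4+o_p(1)\Rightarrow\chi_1^2/4$.

(iii) If $K$ is fixed, then
$$T_n\Rightarrow\frac{\|\zeta\|^2+p_xp_y\,\Xi_K}{c_xc_y},$$
with $\Xi_K$ independent of $\zeta$. If $K\to\infty$ and $\tau=1$, the same holds with $\Xi_\infty$.

By part (iii), the usual limit holds for all $K=o(n)$ if one error law has no atoms. If both have atoms, it fails even for $K=1$. By part (ii), the type I error of the P-DCov test tends to one as $K/n\to1$. The modified test avoids both failures.

**Theorem 2.** Under Condition 2 and $H_0$, $\limsup_n\Pr(T_n^*>q_\alpha)\le\alpha$ for $0<\alpha\le0.215$.

To describe power, we grade alternatives by their moments.

**Definition 1.** The law $P$ has *order* $r$ if it has finite moments of degree $2r$ and $r$ is the smallest value of $k+l$ for which $\operatorname{Cov}(\epsilon^k,\eta^l)\ne0$.

**Theorem 3.** Under Condition 2, $T_n^*\to\infty$ in probability in each of these cases:

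(i) the errors are correlated;

(ii) the errors are dependent and $m\gg n/\log n$;

(iii) $P$ has order $r\ge3$ and $m\gg n^{1-1/r}$.

Correcting the critical value of $T_n$ would not achieve (iii). The original statistic needs, at order $r$, as many degrees of freedom as the modified one needs at order $r+1$.

**Proposition 1.** Assume Condition 2, let $P$ have order $r\ge3$, and let $\tau_n\to0$. If $m\ll n^{1-1/(r+1)}$, then $\tau_nT_n\Rightarrow\chi_1^2/4$, as under $H_0$. If $m\gg n^{1-1/(r+1)}$, then $\tau_nT_n\to\infty$ in probability.

For the lower bounds, let $P_0$ be the product of the margins of $P$, and define
$$\Delta_n(P)=\sup_\psi\Big\{\inf_{\mathbf b_x,\mathbf b_y}E_P\psi-\sup_{\mathbf b_x,\mathbf b_y}E_{P_0}\psi\Big\}.$$
The supremum is over all tests $\psi(\mathbf x,\mathbf y,\mathbf F)\in[0,1]$, including those that use knowledge of $P$. If $\Delta_n(P)\to0$, no test has worst-case power asymptotically above its size.

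**Condition 3.** On some open square, $P$ is bounded below by a positive multiple of Lebesgue measure.

**Theorem 4.** Let the design matrices be arbitrary and deterministic, and let $r\ge2$.

(i) If $P$ has order $r$ and satisfies Condition 3, then
$$\Delta_n(P)\le C\Big(\sum_{i,j}|M_{ij}|^r\Big)^{1/2},$$
where $C$ depends only on $P$.

(ii) If $\sum_{i,j}M_{ij}^r\to\infty$, there is a test based on $\mathbf M$ and the residuals with the following properties. Its type I error tends to zero under every null law with $2r$ moments. Its power tends to one against every law of order $r$.

For even $r$ the two sums coincide, and they are at least $\sum_iM_{ii}^r\ge n\tau_n^r$. Hence $m\gg n^{1-1/r}$ suffices at even orders for every design. Gaussian factors require this many.

**Theorem 5.** Assume Condition 2.

(i) If $P$ has order $r\ge3$ and satisfies Condition 3, and $m\ll n^{1-1/r}$, then $\Delta_n(P)\to0$.

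(ii) If $m=O(n/\log n)$, then $\Delta_n(P)\to0$ for some dependent law $P$ with a smooth positive density and all moments finite.

Theorems 2, 3(ii) and 5(ii), the last applied along a subsequence, give the following answer to our question.

**Corollary 1.** Assume Condition 2 and $0<\alpha\le0.215$. A test of asymptotic level $\alpha$ that is consistent against every fixed dependent law, both uniformly in the loadings, exists if and only if $n-K\gg n/\log n$.

**Remark 1.** Condition 3 cannot be dropped. If $P$ has finite support and the factors are Gaussian, then $\mathbf M$ is almost surely injective on the possible error vectors. A test that knows $P$ can then recover all the errors, even when $m=1$.

## 4 Examples

**Example 4.1 (Gaussian graphical model).** To test an edge among $d$ Gaussian variables, take the other $K=d-2$ variables as factors. Here $f_x=k_x=\varphi$, the standard normal density, and $\gamma_x=\gamma_y=1/2$. In Theorem 1(i), $Z$ has the law of
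$$\zeta+\sqrt{(1-\tau)/\tau}\;N\,\varphi\otimes\varphi,$$
with $N$ standard normal and independent of $\zeta$. The null limit has mean $5/4$ when $d/n\to1/2$, and $13/4$ when $d/n\to0.9$.

**Example 4.2 (Discrete errors).** Let both errors be standardized Bernoulli variables with parameter $\vartheta$. For fixed $K$, the null limit of $T_n$ is
$$\chi_1^2+\frac{\{1-2\vartheta(1-\vartheta)\}^2}{\vartheta(1-\vartheta)}\,\Xi_K.$$
The limiting type I error exceeds $\alpha$, and tends to one as $\vartheta\to0$. Such errors are excluded by the density condition of Fan, Feng and Xia.

**Example 4.3 (Uncorrelated dependence).** The pair $(g,\,g^2-1+g')$ has order three, so its threshold is $n^{2/3}$. A spherical bivariate $t$ law with more than eight degrees of freedom has order four, so its threshold is $n^{3/4}$. With correct critical values, $T_n$ needs $n^{3/4}$ and $n^{4/5}$, respectively.

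## 5 Discussion

Distance covariance can detect every kind of dependence after all but a vanishing fraction of the degrees of freedom has been used for projection. Our results concern scalar responses and a fixed error law. The lower bounds are worst-case over the loadings, so they do not apply when the loadings are known to be sparse or small.

Theorems 1–3 use Gaussian factors only through the rotation invariance of their column space. Some assumption on the design is necessary. If the factors are indicators of the first $n/2$ observations, both residual vectors vanish there, and $T_n$ grows linearly under $H_0$. Whether (3) holds for factors with independent non-Gaussian entries is left open.

## Appendix

We use the Hilbert space form of distance covariance (Lyons, 2013). Put $I(z)=1(\cdot<z)-1(\cdot<0)\in L^2(\mathbb R)$ and $\bar I(u)=I(u)-EI(u)$. Then
$$\|I(z)-I(z')\|^2=|z-z'|,\qquad H(u,v)=E\{\bar I(u)\otimes I(v)\}.$$
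When the arguments of $H$ contain coefficients computed from the sample, these coefficients are held fixed in the expectation. The empirical process is denoted by $\mathbb G_n$.

### Three lemmas

**Lemma 1.** Let $\xi_i$ be i.i.d. vectors of fixed dimension with $E\|\xi\|^2<\infty$. Suppose that random vectors $(\lambda_n,\mu_n)$ converge in probability to a constant $(\lambda,\mu)$. Then $c_n(\lambda_n^\top\xi)\to c(\lambda^\top\xi)$ in probability, and in $L^2(\mathbb R^2)$,
$$\sqrt n\,(H_n-H)(\lambda_n^\top\xi,\mu_n^\top\xi)=\mathbb G_n\{\bar I(\lambda^\top\xi)\otimes\bar I(\mu^\top\xi)\}+o_p(1).$$
The right side has a centered Gaussian limit.

*Proof.* The first claim follows from the law of large numbers and Lipschitz continuity in the coefficients.

Fix $L>\|\lambda\|\vee\|\mu\|$. We may assume that the random coefficients have norm at most $L$. For fixed $(s,t)$, consider the functions $I(\lambda'^\top\xi)(s)\,I(\mu'^\top\xi)(t)$ with $\|\lambda'\|,\|\mu'\|\le L$. Up to a common sign, they are indicators of intersections of two half-spaces. They form a VC class with bounded index and envelope $1\{L\|\xi\|\ge|s|\vee|t|\}$. Such a class is Donsker, and
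$$E\sup|\mathbb G_n|^p\le C\Pr(L\|\xi\|\ge|s|\vee|t|),\qquad p=2,4$$
(van der Vaart and Wellner, 1996, Theorems 2.5.2, 2.6.7 and 2.14.1). The bound is integrable over $\mathbb R^2$.

Suppose that $s$ and $t$ are not atoms of $\lambda^\top\xi$ and $\mu^\top\xi$, respectively. By asymptotic equicontinuity, replacing $(\lambda_n,\mu_n)$ by $(\lambda,\mu)$ changes $\mathbb G_n$ by $o_p(1)$. The fourth moment bound gives convergence in mean square. Dominated convergence in $(s,t)$ then gives convergence in $L^2(\mathbb R^2)$. The same argument applies to each factor alone.

Writing $I_1,I_2$ for the two factors, we have
$$\sqrt n(H_n-H)=\mathbb G_n(I_1\otimes I_2)-\mathbb G_nI_1\otimes EI_2-EI_1\otimes\mathbb G_nI_2-n^{-1/2}\mathbb G_nI_1\otimes\mathbb G_nI_2.$$
The expansion follows because $EI_1$ and $EI_2$ are continuous in the coefficients. The Hilbert space central limit theorem applies since $E|\lambda^\top\xi||\mu^\top\xi|<\infty$. ∎

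**Lemma 2.** Let $u,z,w$ be square integrable, let $g'$ be an independent standard normal variable, and let $b>0$. Then
$$\|H(u,z+bg'+w)-H(u,z+bg')\|\le(Ew^2\,E|u|/b)^{1/2}.\tag{4}$$
Suppose also that $z$ is independent of $(u,w)$. Let $(u_n,z_n,w_n)$, independent of $g'$, converge to $(u,z,w)$ in mean square. If $b_n\to b$ and $\delta_n\to0$, then
$$\frac{H(u_n,z_n+b_ng'+\delta_nw_n)-H(u_n,z_n+b_ng')}{\delta_n}\to E\{w\bar I(u)\}\otimes f,$$
where $f$ is the density of $z+bg'$.

*Proof.* Let $\varphi_b$ be the $N(0,b^2)$ density. Integrating out $g'$ shows that the difference in (4) equals
$$E\Big\{w\bar I(u)\otimes\int_0^1\varphi_b(\cdot-z-tw)\,dt\Big\}.$$
Now (4) follows from $E\|\bar I(u)\|^2\le E|u|$ and $\|\varphi_b\|^2\le1/b$. For the limit, $w_n\bar I(u_n)$ converges in mean, while the integral is bounded in norm and converges in probability to $\varphi_b(\cdot-z)$. ∎

Since the limit holds along arbitrary sequences, it also applies, with an $o_p(1)$ error, when $w_n$ is a linear combination of fixed variables with tight random coefficients.

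The next lemma expresses the residuals exactly through four vectors, whatever the number of factors.

**Lemma 3.** Assume Condition 2 and $K\to\infty$. Let $\mathbf g,\mathbf g'$ be independent standard normal vectors, independent of the errors. Outside events of probability tending to zero, the errors and residuals can be jointly realized as follows.

(a) We have $\hat{\boldsymbol\epsilon}=\sqrt B\,\mathbf u_n$ with $\mathbf u_n=a\boldsymbol\epsilon+b\mathbf g$, where
$$\frac B{\tau_n}\to_p1,\qquad\frac{1-B}{1-\tau_n}\to_p1,\qquad\frac b{\sqrt{1-\tau_n}}\to_p1,\qquad a=\sqrt B+O_p(b/\sqrt n).\tag{5}$$
Moreover,
$$\sqrt m\,\hat\rho=\{1+o_p(1)\}\,n^{-1/2}\langle\mathbf u_n,\boldsymbol\eta\rangle.\tag{6}$$

(b) If the errors are uncorrelated, then also
$$\tilde{\boldsymbol\eta}=\sqrt{B'}(\mathbf v_n-\theta_1\boldsymbol\epsilon-\theta_2\mathbf g),\qquad\hat{\boldsymbol\eta}=\tilde{\boldsymbol\eta}+\sqrt{B'}\,\theta_0\mathbf u_n,\qquad\mathbf v_n=a'\boldsymbol\eta+b'\mathbf g'.$$
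Here $(B',a',b')$ satisfies (5), $(\theta_1,\theta_2)$ are the least squares coefficients of $\mathbf v_n$ on $(\boldsymbol\epsilon,\mathbf g)$, and $\theta_0=\{1+o_p(1)\}\hat\rho$.

*Proof.* A uniformly random projection of rank $k$ in dimension $N$ sends a fixed vector $\mathbf w\neq0$ to
$$B\mathbf w+\sqrt{B(1-B)}\,\|\mathbf w\|\,\mathbf e.\tag{7}$$
Here $B$, the fraction of squared length retained, is $\operatorname{Beta}(k/2,(N-k)/2)$. By rotation invariance, $\mathbf e$ is independent of $B$ and uniform on the unit sphere of $\mathbf w^\perp$.

The range of $\mathbf M$ is uniformly distributed and independent of the errors. Apply (7) to $\boldsymbol\epsilon$. Realize $\mathbf e$ by normalizing the component $\mathbf g_\perp$ of $\mathbf g$ orthogonal to $\boldsymbol\epsilon$. This gives
$$b=\sqrt{1-B}\,\frac{\|\boldsymbol\epsilon\|}{\|\mathbf g_\perp\|},\qquad a=\sqrt B-b\,\frac{\langle\mathbf g,\boldsymbol\epsilon\rangle}{\|\boldsymbol\epsilon\|^2},$$
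and hence (5). We have $\|\mathbf u_n\|=\|\boldsymbol\epsilon\|$ and $\langle\hat{\boldsymbol\epsilon},\hat{\boldsymbol\eta}\rangle=\langle\hat{\boldsymbol\epsilon},\boldsymbol\eta\rangle$. Applying (7) to $\boldsymbol\eta$ gives $\|\hat{\boldsymbol\eta}\|^2/m\to_p1$. These facts prove (6).

Let $\mathcal L=\operatorname{span}(\boldsymbol\epsilon,\hat{\boldsymbol\epsilon})=\operatorname{span}(\boldsymbol\epsilon,\mathbf g)$. The part of the range of $\mathbf M$ orthogonal to $\hat{\boldsymbol\epsilon}$ is an $(m-1)$-dimensional subspace of $\mathcal L^\perp$. Given the errors and $\hat{\boldsymbol\epsilon}$, it is uniformly distributed, by invariance under the orthogonal maps fixing $\mathcal L$ pointwise. The vector $\tilde{\boldsymbol\eta}$ is the projection of $\boldsymbol\eta$ onto this subspace.

Apply (7) within $\mathcal L^\perp$, using the projections of $\boldsymbol\eta$ and $\mathbf g'$ onto $\mathcal L^\perp$. For uncorrelated errors, both have squared norm $n+o_p(n)$. This gives the formula for $\tilde{\boldsymbol\eta}$, with $B'\sim\operatorname{Beta}((m-1)/2,(K-1)/2)$. Finally, $\hat{\boldsymbol\eta}-\tilde{\boldsymbol\eta}$ is the projection of $\boldsymbol\eta$ onto $\mathbf u_n$. Hence $\theta_0=\langle\mathbf u_n,\boldsymbol\eta\rangle/(\sqrt{B'}\|\mathbf u_n\|^2)$, and (6) completes the proof. ∎

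Since $m\to\infty$, (5) implies $a/\sqrt{\tau_n}\to_p1$ and $a'/\sqrt{\tau_n}\to_p1$. Below, $u_n=a\epsilon+bg$ and $v_n=a'\eta+b'g'$, and
$$\hat H_n=H_n(\mathbf u_n,\hat{\boldsymbol\eta}/\sqrt{B'}),\qquad\tilde H_n=H_n(\mathbf u_n,\tilde{\boldsymbol\eta}/\sqrt{B'}).$$
By Lemma 1, the denominators of the corresponding statistics converge to $c_xc_y$.

### Proof of Theorem 1

Suppose first that $\tau<1$. Put
$$u^*=\sqrt{1-\tau}\,\epsilon-\sqrt\tau\,g,\qquad v^*=\sqrt{1-\tau}\,\eta-\sqrt\tau\,g',$$
and let $k_x^*=E\{u^*\bar I(u)\}$ and $k_y^*=E\{v^*\bar I(v)\}$. The normalized sums of
$$\bar I(u)\otimes\bar I(v),\qquad uv,\qquad u^*v,\qquad uv^*$$
have a joint Gaussian limit $(\zeta,N_1,N_2,N_3)$. The $N_j$ are independent standard normal variables, and
$$E(N_1\zeta)=k_x\otimes k_y,\qquad E(N_2\zeta)=k_x^*\otimes k_y,\qquad E(N_3\zeta)=k_x\otimes k_y^*.\tag{8}$$

The variables $u,u^*$ form an orthonormal basis of the span of $\epsilon,g$. In this basis, the coefficients of $\sqrt n(\theta_1\epsilon+\theta_2g)$ converge to $(N_1,N_2)$. Also $H(u_n,v_n)=0$ and $\eta=\sqrt\tau\,v+\sqrt{1-\tau}\,v^*$. Lemmas 1–3 therefore give, jointly,
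$$\sqrt n\,\tilde H_n\Rightarrow\tilde Z=\zeta-(N_1k_x+N_2k_x^*)\otimes f_y,\qquad\sqrt m\,\hat\rho\Rightarrow N_0=\sqrt\tau N_1+\sqrt{1-\tau}N_3.\tag{9}$$

*Part (i).* Write $\omega=(1-\tau)/\tau$. Since $\sqrt n\,\theta_0\Rightarrow N_1+\sqrt\omega N_3$, the same lemmas give
$$\sqrt n\,\hat H_n\Rightarrow Z=\zeta+(\sqrt\omega N_3k_x-N_2k_x^*)\otimes f_y.$$
Gaussian integration gives $E\{g1(u>s)\}=\sqrt{1-\tau}f_x(s)$. As $u^*=(\sqrt{1-\tau}\,u-g)/\sqrt\tau$, we obtain $k_x^*=\sqrt\omega(k_x-f_x)$, and likewise for $y$. By (8), the covariance of $Z$ exceeds that of $\zeta$ by
$$\{\omega k_x(s)k_x(s')-k_x^*(s)k_x^*(s')\}R_y(t,t')=\omega R_x(s,s')R_y(t,t').$$
This proves (3). For the mean, $\operatorname{tr}C_x=c_x$ and
$$\langle k_x,f_x\rangle=E\{u1(u>u')\}=\tfrac12E\max(u,u')=c_x/2.\tag{10}$$
Thus $\operatorname{tr}R_x=c_x(1-\gamma_x)$.

*Part (ii).* Now $u=g$ and $v=g'$. On the scale $m^{-1/2}$, the empirical process and the terms in $\theta_1,\theta_2$ are negligible. Lemma 2 gives $\sqrt m\,\hat H_n=\sqrt m\,\hat\rho\,\varphi\otimes\varphi+o_p(1)$. The claim follows from (9), $\|\varphi\otimes\varphi\|^2=1/(4\pi)$ and $c_xc_y=1/\pi$.

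*Part (iii).* We first show that, after rescaling the residuals by factors tending to one,
$$\sqrt n\,H_n=\mathbb G_n\{\bar I(\epsilon)\otimes\bar I(\eta)\}+D_n+o_p(1),\qquad D_n=\sqrt n\,H(\epsilon+G_1,\eta+G_2).\tag{11}$$
Here $(G_1,G_2)$ is a centered normal pair independent of $(\epsilon,\eta)$. Its standard deviations $\sigma_1,\sigma_2\to_p0$ and its correlation $\varrho_n$ depend on the sample. We also show that
$$h^{(n)}=(n\sigma_1\sigma_2)^{1/2}h_{\varrho_n}\Rightarrow h,\tag{12}$$
jointly with the first term of (11). The limit $h$ is independent of $\zeta$, and $\|h\|^2$ is $\Xi_K$ or $\Xi_\infty$.

For fixed $K$, we may take $\boldsymbol\Sigma=\mathbf I$. The estimation errors of the two loading vectors, multiplied by $\sqrt n$, converge to independent standard normal vectors that are independent of $\zeta$. Their Gram matrix converges to $W$. Lemma 1, with $\xi$ consisting of the errors and the factors, gives (11). Continuity of $\varrho\mapsto h_\varrho$ gives (12).

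Now let $K\to\infty$ and $\bar\tau=K/n\to0$. By (5), $\sqrt Ba$ and $\sqrt{B'}a'$ equal $1+O_p(\bar\tau)$, while $\sqrt Bb$ and $\sqrt{B'}b'$ equal $\sqrt{\bar\tau}\{1+o_p(1)\}$. Write
$$\mathbf w=\hat{\boldsymbol\eta}-\sqrt{B'}\mathbf v_n=w_1\boldsymbol\epsilon+w_2\mathbf g.$$
Because $\mathbf M$ is a projection,
$$\langle\mathbf w,\hat{\boldsymbol\epsilon}\rangle=\langle\boldsymbol\eta-\sqrt{B'}\mathbf v_n,\hat{\boldsymbol\epsilon}\rangle,\qquad\langle\mathbf w,\hat{\boldsymbol\epsilon}-\boldsymbol\epsilon\rangle=-\sqrt{B'}\langle\mathbf v_n,\hat{\boldsymbol\epsilon}-\boldsymbol\epsilon\rangle.$$
Inner products between distinct members of $\{\boldsymbol\epsilon,\mathbf g,\boldsymbol\eta,\mathbf g'\}$ are $O_p(\sqrt n)$. Both right sides are thus $O_p(\sqrt K)$, and so is $\langle\mathbf w,\boldsymbol\epsilon\rangle$. Dividing the second identity by $\sqrt{\bar\tau}$ gives $\langle\mathbf w,\mathbf g\rangle=-\langle\boldsymbol\eta,\mathbf g\rangle+o_p(\sqrt n)$. Solving for the coefficients,
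$$w_1=O_p(\sqrt{\bar\tau/n}),\qquad\sqrt n\,w_2=-n^{-1/2}\langle\boldsymbol\eta,\mathbf g\rangle+o_p(1)\Rightarrow N,$$
where $N$ is standard normal and independent of $\zeta$.

By (4), deleting $w_1\epsilon$ changes $\sqrt nH$ by $O_p(\bar\tau^{1/4})$. Rescale so that the coefficients of $\epsilon$ and $\eta$ equal one. Lemma 1 then gives (11), with $\sigma_j^2/\bar\tau\to_p1$ and $\sqrt K\varrho_n\Rightarrow N$. By Lemma 2, $h_\varrho/\varrho\to\varphi\otimes\varphi$ as $\varrho\to0$. Hence (12) holds with $h=N\varphi\otimes\varphi$.

It remains to evaluate $D_n$. Since $\epsilon$ and $\eta$ are independent,
$$D_n(s,t)=(\sigma_1\sigma_2)^{-1/2}\,E\,h^{(n)}\Big(\frac{s-\epsilon}{\sigma_1},\frac{t-\eta}{\sigma_2}\Big).$$
The map $h^{(n)}\mapsto D_n$ is a contraction of $L^2$. By Skorokhod's representation and approximation, it suffices to consider a fixed continuous $h$ with compact support. Then $\|D_n\|_{L^1}\to0$, so $D_n\to0$ weakly in $L^2$. With $\mathcal A(z)=\langle h,h(\cdot+z)\rangle$, dominated convergence gives
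$$\|D_n\|^2=E\,\mathcal A\Big(\frac{\epsilon_1-\epsilon_2}{\sigma_1},\frac{\eta_1-\eta_2}{\sigma_2}\Big)\to p_xp_y\|h\|^2.$$
In the Skorokhod representation, the first term of (11) converges in norm. Its inner product with $D_n$ therefore tends to zero, which proves (iii). ∎

### Proof of Theorem 2

After Step 1, Condition 2 still holds and $\tau_n\le1/2$. Pass to a subsequence along which $\tau_n\to\tau$. By (9),
$$T_n^*\Rightarrow Q=\tfrac12\{N_0^2+\|\tilde Z\|^2/(c_xc_y)\}.$$
By (8) and (10),
$$E\|\tilde Z\|^2=c_xc_y-(\|k_x\|^2+\|k_x^*\|^2)(c_y-\|f_y\|^2).$$
Convolution with a probability law does not increase an $L^2$ norm. By Jensen's inequality, adding an independent variable does not decrease $c(\cdot)$. Since $\tau\le1/2$,
$$\|f_y\|^2\le\frac1{2\sqrt{\pi(1-\tau)}}\le\sqrt{\frac{1-\tau}\pi}\le c_y.$$
Hence $EQ\le1$. A nonnegative quadratic form in centered Gaussian variables with mean at most one satisfies $\Pr(Q\ge q_\alpha)\le\alpha$ for $\alpha\le0.215$ (Székely and Bakirov, 2003). The portmanteau theorem completes the proof. ∎

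### Proof of Theorem 3

Step 1 preserves each hypothesis, so we may assume $\tau_n\to\tau\le1/2$. Let $\rho=E\epsilon\eta$. By (5) and (6), $\hat\rho\to_p\rho$, which proves (i). From now on, let $\rho=0$.

*Part (ii).* We have $n^{-1}\langle\boldsymbol\epsilon,\mathbf v_n\rangle=o_p(\sqrt{\tau_n})$, while $\langle\mathbf g,\mathbf v_n\rangle$ and $\langle\boldsymbol\epsilon,\mathbf g\rangle$ are $O_p(\sqrt n)$. Thus $\lambda=\theta_1/a'\to_p0$ and $\theta_2=O_p(n^{-1/2})$. Lemma 1 and (4) give
$$\tilde H_n=H\{u_n,\ a'(\eta-\lambda\epsilon)+b'g'\}+O_p(n^{-1/2}).$$
Let $\Lambda_\lambda$ be the characteristic function of $(\epsilon,\eta-\lambda\epsilon)$ minus the product of its marginal characteristic functions. By (2) and a change of variables, the leading term has squared norm
$$\frac{aa'}{4\pi^2}\iint\frac{|\Lambda_\lambda(s,t)|^2}{s^2t^2}\exp\Big(-\frac{b^2s^2}{a^2}-\frac{b'^2t^2}{a'^2}\Big)ds\,dt.\tag{13}$$
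By dependence and continuity, $|\Lambda_\lambda|$ is bounded away from zero on a fixed disc for all small $\lambda$. With probability tending to one, (13) is therefore at least $c\tau_ne^{-C/\tau_n}$. This is $n^{-o(1)}$ when $\tau_n\log n\to\infty$, so $n\|\tilde H_n\|^2\to_p\infty$.

*Part (iii).* By (ii), we may assume $\tau=0$. Since $E\epsilon^2\eta^2<\infty$, we have $\theta_1=O_p(n^{-1/2})$, and (4) allows us to take $\lambda=0$.

The Taylor expansion of $\Lambda_0$ begins with a nonzero homogeneous polynomial of degree $r$. Hence $|\Lambda_0|\ge c\tau_n^{r/2}$ on $\sqrt{\tau_n}\,\mathcal D$ for some fixed disc $\mathcal D$. Restricting (13) to this set bounds it below by $c\tau_n^r$, with probability tending to one. The claim follows because $n\tau_n^r\to\infty$. ∎

### Proof of Proposition 1

As in the proof of Theorem 1(ii), Lemmas 1–3 give
$$\sqrt m\,\hat H_n=\sqrt m\,H(u_n,v_n)+\sqrt m\,\hat\rho\,\varphi\otimes\varphi+o_p(1).$$
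The independence required in Lemma 2 holds because $z_n=a'\eta\to0$. Since $a\to_p0$ and $\langle\boldsymbol\epsilon,\boldsymbol\eta\rangle=O_p(\sqrt n)$, (6) gives $\sqrt m\,\hat\rho\Rightarrow N(0,1)$.

The function $\Lambda_0$ vanishes on both axes. Taylor's theorem for $\partial_s\partial_t\Lambda_0$ thus gives $|\Lambda_0(s,t)|\le C|st|(|s|+|t|)^{r-2}$. By (13) and the preceding lower bound, $\|H(u_n,v_n)\|^2$ lies between two positive multiples of $\tau_n^r$ with probability tending to one. The two cases in the statement are $m\tau_n^r\to0$ and $m\tau_n^r\to\infty$. ∎

### Proof of Theorem 4

Both parts use the following bound.

**Lemma 4.** Let $\mathbf j$ range over the $k$-tuples of positions in a two-column array with independent rows. Suppose that $Y_{\mathbf j}$ is a product of centered functions, one of each row occurring in $\mathbf j$, with uniformly bounded variances. For every deterministic tensor $\mathcal T$,
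$$E\Big(\sum_{\mathbf j}\mathcal T_{\mathbf j}Y_{\mathbf j}\Big)^2\le C\|\mathcal T\|_F^2,$$
where $C$ does not depend on the number of rows.

*Proof.* Terms with different sets of rows are orthogonal. At most $(2k)^k$ tuples have the same set of rows. Apply the Cauchy–Schwarz inequality within each such group. ∎

*Part (i).* We split off a smooth component of the law, as in Bally and Caramellino (2016), and use an expansion of the type in Barbour (1986). Write $N_r=\sum_{i,j}|M_{ij}|^r$. Factor $\mathbf M=\mathbf A\mathbf A^\top$ with $\mathbf A^\top\mathbf A=\mathbf I$, and let $A_i^\top$ be the rows of $\mathbf A$.

*Reduction to residuals.* Give the loadings independent $N(0,\lambda\mathbf I)$ priors. The fitted values equal $\mathbf F(\mathbf b_x,\mathbf b_y)$ plus a shift in the column space of $\mathbf F$. As $\lambda\to\infty$, deleting this shift changes the joint law of the residuals and fitted values by $o(1)$ in total variation. After the deletion, the fitted values are independent of the errors. Hence
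$$\Delta_n(P)\le d(\mathbf F),\tag{14}$$
where $d(\mathbf F)$ is the total variation distance between the laws of $\mathbf A^\top(\boldsymbol\epsilon,\boldsymbol\eta)$ under $P$ and $P_0$. For random $\mathbf F$, the same argument gives $\Delta_n(P)\le E\,d(\mathbf F)$.

*Splitting.* Both $P$ and $P_0$ dominate a multiple of Lebesgue measure on the square in Condition 3. Let $\nu$ be a density on that square formed as a product of two shifted and scaled copies of $\exp\{-1/(1-t^2)\}$. Then $\int(\partial^\beta\nu)^2/\nu<\infty$ for every multi-index $\beta$. For some $\delta\in(0,1)$,
$$P=\delta\nu+(1-\delta)Q_1,\qquad P_0=\delta\nu+(1-\delta)Q_0.$$
The laws $Q_0,Q_1$ have $2r$ finite moments, and their moments of degree below $r$ agree.

Let $J$ be the set of observations drawn from $\nu$. It has the same law under both hypotheses. Put $\Gamma=\sum_{j\in J}A_jA_j^\top$, so that $E\Gamma=\delta\mathbf I$. For symmetric matrices $X_i$ and independent random signs $s_i$, the noncommutative Khintchine inequality states that
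$$E\operatorname{tr}\Big(\sum s_iX_i\Big)^{2r}\le C_r\operatorname{tr}\Big(\sum X_i^2\Big)^r$$
(Buchholz, 2001). Together with symmetrization, it gives
$$E\operatorname{tr}(\Gamma-\delta\mathbf I)^{2r}\le C\operatorname{tr}\{\mathbf A^\top\operatorname{diag}(M_{ii})\mathbf A\}^r\le C\sum_iM_{ii}^r\le CN_r.$$
The middle inequality is eigenvalue interlacing. Thus $\Gamma\succeq\delta\mathbf I/2$ outside an event of probability at most $CN_r$.

Fix such a $J$. Put $\mathbf L=\mathbf A_J\Gamma^{-1}$ and $\ell_i=\mathbf LA_i$. Then $\mathbf A_J^\top\ell_i=A_i$ and $\|\mathbf L\|_{\rm op}^2\le2/\delta$. The observation $\mathbf A^\top(\boldsymbol\epsilon,\boldsymbol\eta)$ equals $\mathbf A_J^\top(U+X)$, where
$$X=\sum_{i\notin J}\ell_i\xi_i^\top.$$
Here $U$ has i.i.d. rows with density $\nu$, and the $\xi_i$ are i.i.d. from $Q_0$ or $Q_1$. It suffices to compare the two laws of $U+X$.

*Smoothing.* For measurable $0\le\psi\le1$, let $\Psi(z)=E\psi(U+z)$. Differentiate the product density of $U$ and apply Lemma 4 to the centered functions $\partial^\beta\nu/\nu$. For every tensor $\mathcal T$ of order $k\geq1$, this gives
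$$|\langle\nabla^k\Psi(z),\mathcal T\rangle|\le C_k\|\mathcal T\|_F,\tag{15}$$
uniformly in $z$, $\psi$ and $J$.

*Interpolation.* Let $E_\theta$ denote expectation under $Q_\theta=(1-\theta)Q_0+\theta Q_1$, and put $\mu_\theta(t)=\sum_{|\beta|<2r}t^\beta E_\theta\xi^\beta/\beta!$. Let $d_\beta(\theta)$, for $|\beta|<2r$, be the Taylor coefficients of $(\mu_1-\mu_0)/\mu_\theta$. They are bounded in $\theta$ and vanish for $|\beta|<r$. For smooth $\chi$ on $\mathbb R^2$ with bounded derivatives,
$$\Big|(E_1-E_0)\chi-\sum_{r\le|\beta|<2r}d_\beta(\theta)E_\theta\partial^\beta\chi\Big|\le C\sup\|\nabla^{2r}\chi\|_F.\tag{16}$$
Indeed, the functional on the left vanishes on polynomials of degree below $2r$, for which $E_\theta\chi=\mu_\theta(\partial)\chi(0)$. Subtracting the Taylor polynomial of $\chi$ proves (16).

Let all the $\xi_i$ have law $Q_\theta$, and put $\chi_i(z)=E_\theta\{\Psi(X)\mid\xi_i=z\}$. Then
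$$\frac d{d\theta}E_\theta\Psi(X)=\sum_{i\notin J}(E_1-E_0)\chi_i.$$
Apply (16) to each term. By (15), the remainders sum to at most $C\sum_i\|\ell_i\|^{2r}\le CN_r$.

For the main terms, we sum over $i$ before using (15). If $|\beta|=k$, the chain rule gives $\sum_iE_\theta\partial^\beta\chi_i=E_\theta\langle\nabla^k\Psi(X),\mathcal T_\beta\rangle$ for a tensor satisfying
$$\|\mathcal T_\beta\|_F^2=\Big\|\sum_{i\notin J}\ell_i^{\otimes k}\Big\|_F^2\le\|\mathbf L\|_{\rm op}^{2k}\sum_{i,j\notin J}M_{ij}^k\le CN_r.$$
The last step uses $k\ge r$ and $|M_{ij}|\le1$. Integrating over $\theta$ and averaging over $J$ gives $d(\mathbf F)\le C(N_r^{1/2}+N_r)$. Since $d(\mathbf F)\le1$, we conclude that $d(\mathbf F)\le CN_r^{1/2}$.

*Part (ii).* We estimate the joint cumulants $\kappa_\beta$ of the errors for $1\le|\beta|\le r$. Residual estimators of third and fourth cumulants, and the role of the sums $S_k=\sum_{i,j}M_{ij}^k$, go back to Anscombe (1961) and McCullagh and Pregibon (1987).

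For polynomials in $t\in\mathbb R^{n\times2}$, use the inner product $[p,q]=p(\partial)q(0)$, with norm $|p|$. The second argument may also be a power series. A homogeneous $p$ of degree $k$ with symmetric coefficient tensor $\mathcal T$ has $|p|^2=k!\|\mathcal T\|_F^2$. Multiplication by $q$ is adjoint to $q(\partial)$. For homogeneous polynomials of degree at most $r$, it follows that
$$|pq|\le C_r|p||q|,\qquad|q(\partial)p|\le C_r|p||q|.\tag{17}$$

Let $\pi_\beta(t)=\sum_i\{(\mathbf Mt)_i\}^\beta/\beta!$, where $(\mathbf Mt)_i$ is the $i$th row. These polynomials are orthogonal, and $|\pi_\beta|^2=S_{|\beta|}/\beta!$. Put $Y=(\hat{\boldsymbol\epsilon},\hat{\boldsymbol\eta})$, and define $\hat\kappa_\beta$ by
$$\Big[\pi_\beta,\ \exp\Big(\langle t,Y\rangle-\sum_{\beta'}\hat\kappa_{\beta'}\pi_{\beta'}\Big)\Big]=0.\tag{18}$$
This equation is linear in $\hat\kappa_\beta$, with coefficient $-|\pi_\beta|^2$, and otherwise involves only estimates of lower degree. It can thus be solved recursively. Set $\hat\kappa_\beta=0$ if $\pi_\beta=0$.

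Let $V$ be the exponential in (18) with the true cumulants. Then $V(t)=\prod_iV_i\{(\mathbf Mt)_i\}$, where
$$V_i(s)=\exp\Big(s_1\epsilon_i+s_2\eta_i-\sum_\beta\kappa_\beta s^\beta/\beta!\Big).$$
The Taylor coefficients of $V_i$ of degrees $1,\dots,r$ are centered and square integrable. For homogeneous $p$ of degree at most $r$, we have $[p,V]=[p\circ\mathbf M,\prod_iV_i(t_i)]$ and $|p\circ\mathbf M|\le|p|$. Lemma 4 therefore gives $E[p,V]^2\le C|p|^2$.

Write $e_\beta=\kappa_\beta-\hat\kappa_\beta$. Expanding (18) expresses $-e_\beta|\pi_\beta|^2$ as a fixed finite linear combination of terms
$$e_{\beta_1}\cdots e_{\beta_k}\,[\pi_\beta,\ V\pi_{\beta_1}\cdots\pi_{\beta_k}],\qquad k\ge0,\quad|\beta_j|<|\beta|.$$
By adjointness, (17) and the preceding bound, each bracket is $O_p(|\pi_\beta|\prod_j|\pi_{\beta_j}|)$. Induction on $|\beta|$ gives $e_\beta|\pi_\beta|=O_p(1)$. In particular, $\hat\kappa_\beta-\kappa_\beta=O_p(S_r^{-1/2})$ when $|\beta|=r$.

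Reject when $|\hat\kappa_{(k,l)}|>S_r^{-1/4}$ for some $k,l\ge1$ with $k+l=r$. These cumulants vanish under $H_0$. For a law of order $r$ they equal $\operatorname{Cov}(\epsilon^k,\eta^l)$, so at least one is nonzero. ∎

### Proof of Theorem 5

*Part (i).* Apply (7) to a coordinate vector. Moments of the beta and spherical laws give $EM_{11}^r\le C\tau_n^r$ and $E|M_{12}|^r\le C(\tau_n/n)^{r/2}$. For $r\ge3$,
$$EN_r\le C\{n\tau_n^r+(n\tau_n^r)^{1/2}\}\to0.$$
The claim follows from $\Delta_n(P)\le E\,d(\mathbf F)\le C\,EN_r^{1/2}$.

*Part (ii).* We use a high-frequency perturbation, as in lower bounds for deconvolution (Carroll and Hall, 1988). Let $w$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. The normalized square of an even real Schwartz function with spectrum in $[-1/2,1/2]$ is an example. For $R\ge2$ and $\theta\in\{0,1\}$, let $Q_\theta$ have density
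$$w(s)w(t)\{1+\theta\cos(Rs)\cos(Rt)\}.$$
Both margins of $Q_1$ have density $w$. Take $P=Q_1*N(0,\mathbf I_2)$, so that $P_0=Q_0*N(0,\mathbf I_2)$. The law $P$ is centered and dependent, and has the stated regularity. Rescaling it to unit variances does not change $\Delta_n$.

Under either law, $\mathbf A^\top(\boldsymbol\epsilon,\boldsymbol\eta)$ is $\sum_iA_i\xi_i^\top$ plus an independent standard Gaussian matrix, with $\xi_i\sim Q_\theta$. Change the law of one $\xi_i$ at a time. Only the component along $A_i$ is affected, and $\|A_i\|^2=M_{ii}$. Therefore
$$d(\mathbf F)\le\tfrac12\sum_i\|w_i\|_{L^1}^2,\qquad w_i=\{w\cos(R\,\cdot)\}*N(0,1/M_{ii}).$$
The Fourier transform $\hat w_i$ is supported in $R-1\le|s|\le R+1$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|w_i\|_{L^1}^2\le C(\|\hat w_i\|^2+\|\hat w_i'\|^2)\le C_RM_{ii}^{-2}e^{-(R-1)^2/M_{ii}}\le C_R'e^{-(R-1)^2/(2M_{ii})}.$$

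Suppose that $m\le C_0n/\log n$. Each $M_{ii}$ has the law of $\chi_m^2/(\chi_m^2+\chi_K^2)$. Chi-square tail bounds give $\max_iM_{ii}\le4C_0/\log n$ with probability tending to one. On that event,
$$d(\mathbf F)\le C_R'\,n^{1-(R-1)^2/(8C_0)}.$$
Choose $R$ with $(R-1)^2>8C_0$. Then $\Delta_n(P)\le E\,d(\mathbf F)\to0$. ∎
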